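\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Poincar\'e-Bendixson for every transverse reset]{Which Planar Flows Obey the Hybrid Poincar\'e-Bendixson Theorem for Every Transverse Reset?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hybrid Poincar\'e-Bendixson theorem of Clark, Bloch and Colombo gives conditions under which a planar trajectory tends to a periodic orbit with at most two impacts. We fix a $C^1$ flow and a guard made of finitely many arcs, allow equilibria and grazing, and let the reset range over all injective $C^1$ maps transverse to the flow with values on one side of the impact surface. For one arc, exactly three things can happen: the orders in which periodic orbits can visit the guard are those with one or two impacts, or the rotations, or all cyclic permutations. For any number of arcs, we give a necessary and sufficient condition for the Poincar\'e-Bendixson property to hold for every such reset. We also prove that the supremum of the entropy per impact is infinite or the logarithm of an integer, which we identify.
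\end{abstract}

\maketitle

\section{Introduction}

The theorem of Poincar\'e and Bendixson \cite{bendixson}, \cite{perko} says that a compact limit set of a planar flow is a periodic orbit unless it contains an equilibrium. It holds for every $C^1$ vector field, because the topology of the plane restricts the order in which orbits can cross a transversal.

A hybrid system follows a flow until it reaches a curve, the guard, and is then moved by a reset map. Resets can defeat the topology of the plane, so hybrid versions of the theorem need further hypotheses \cite{matveev}, \cite{simic}, \cite{bonotto}. Clark, Bloch and Colombo \cite{CBC} assume an injective reset and a compact trapping region which contains no equilibrium and meets the guard in an interval. If the flow is transverse to this interval and to its image, they conclude that each limit set in the region is a periodic orbit with at most two impacts. Clark and Bloch \cite{CB} extended this theory to systems on directed graphs. A recent version for switched systems, whose trajectories do not jump, is due to Bochi and Morris \cite{bochi}.

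Outside such hypotheses the Poincar\'e map can be complicated. Chaos can come from a reset that folds the guard \cite{CBC}, \cite{llibre}, from a choice between several guards \cite{chase}, or from orbits that spiral out of an unstable focus \cite{nakano}. The last mechanism was analyzed for a class of neuron models by Rubin, Signerska-Rynkowska, Touboul and Vidal \cite{rubin}, who also used rotation numbers. These works treat particular families of systems. Siqueira, Torres and Varandas \cite{siqueira} fix the flow and study typical resets.

Here we ask a different question. The flow and the guard are often given by the physics, while the reset is designed, or is poorly known. \emph{Which flows and guards force the conclusion of \cite{CBC} whatever the reset is? When they do not, what replaces ``at most two impacts''?} To our knowledge this has not been asked before. We keep the requirement that the reset be injective and transverse to the flow, and we fix the side of the impact surface on which it lands. We allow equilibria and tangencies with the guard, so a limiting cycle is allowed to graze.

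The answer comes from comparing two relations between impact points. One is the order $s<s'$ along the guard. The other, $s\prec s'$, means that a positively oriented transversal leads from the orbit arriving at $s$ to the orbit arriving at $s'$. It is the relation that Novikov \cite{novikov} used on the leaves of a foliation. For a guard consisting of one arc, Theorem \ref{th:tri} gives the following complete list.
\begin{center}
\begin{tabular}{c|l|l}
Type & Condition on flow and guard & Impact patterns over all transverse resets\\ \hline
I & $s\prec s'$ implies $s<s'$ & one or two impacts\\
II & neither I nor III & exactly the rotations\\
III & $s\prec s$ for some $s$ & all cyclic permutations
\end{tabular}
\end{center}
The Poincar\'e-Bendixson property holds for every transverse reset in type I, and only there. Theorem \ref{th:iff} gives the corresponding equivalence for several arcs. Theorem \ref{th:entropy} shows that the supremum of the entropy per impact is infinite if some arc has type III. Otherwise it is $\log m$, where $m$ is the largest number of arcs that can be reached from one transversal. The same theorem gives the exact value when a bounded number of tangencies of the reset is permitted.

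Section \ref{sec:def} fixes the setting and Section \ref{sec:trans} studies the relation $\prec$. The trichotomy is proved in Section \ref{sec:one}. Section \ref{sec:stable} gives a condition under which the failure in type III is stable and affects almost every trajectory in a trapping region. Several arcs are treated in Section \ref{sec:many}, and passive mechanical systems in Section \ref{sec:wheel}. Appendix \ref{app} states the classical results that we use.

\section{Guarded Flows and Resets}\label{sec:def}

We separate the data that stay fixed from the reset.

\begin{definition}
A \emph{guarded flow} is a tuple $(\X,f,H,G)$ such that
\begin{enumerate}
\item[(G.1)] $\X\subset\R^2$ is open and $f:\X\to\R^2$ is $C^1$, with local flow $\varphi_t$.
\item[(G.2)] $H:\X\to\R$ is $C^1$ and $\nabla H\neq0$ on $S:=H^{-1}(0)$.
\item[(G.3)] The \emph{guard} $G$ is a union of disjoint arcs $G_1,\dots,G_k$, each open in $S$ and homeomorphic to $\R$.
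\item[(G.4)] $\nabla H\cdot f<0$ at some point of $G$.
\end{enumerate}
\end{definition}

These hypotheses are in force throughout. The motion takes place in $\Omega:=\{H>0\}$. We orient each arc so that $\Omega$ lies on its left, parametrize it by arclength, and write $<$ for the resulting order. The set $\X$ need not be connected, so systems with several modes are included.

\begin{definition}
A \emph{reset} is an injective $C^1$ immersion $\Delta:G\to\Omega$. It is \emph{transverse} if $\det(f(\Delta(s)),\Delta'(s))\ne0$ for all $s\in G$.
\end{definition}

A reset defines the hybrid system
\[
\begin{cases}\dot x=f(x),& x\in\Omega,\\ x^+=\Delta(x^-),& x^-\in G.\end{cases}
\]
A trajectory that reaches $S\setminus G$ stops there.

Suppose that the orbit of $y\in\Omega$ first meets $S$ at time $\tau(y)$, at a point $T(y)\in G$. This orbit segment is the \emph{flight} of $y$, and $T(y)$ is an \emph{impact point}. An impact point is \emph{regular} if $\nabla H\cdot f<0$ there, and \emph{grazing} otherwise. For an impact point $s$, the set $\gamma_s:=T^{-1}(s)$ is a simple orbit arc in $\Omega$. The Poincar\'e map is the partially defined, possibly discontinuous map
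\[
P=T\circ\Delta .
\]
If $k=1$ and a periodic orbit has impacts $s^1<\dots<s^n$, $n\ge1$, its \emph{pattern} is the cyclic permutation $\pi$ with $P(s^i)=s^{\pi(i)}$. A pattern of the form $\pi(i)\equiv i+p \pmod n$ is a \emph{rotation}.

\begin{definition}
A trajectory is \emph{bounded} if it exists for all $t\geq0$ and stays in a compact subset of $\Omega\cup G$. Its \emph{limit set} $\omega_H$ consists of its accumulation points as $t\to\infty$.

A \emph{cycle of length} $q\geq1$ is a union of $q$ compact orbit segments in $\Omega\cup G$, running from $\Delta(p_r)$ to $p_{r+1}$, for some $p_r\in G$, $r\in\Z/q\Z$. A cycle of length $0$ is a periodic orbit of $f$ in $\Omega\cup G$.

A reset has the \emph{Poincar\'e-Bendixson property} if the limit set of each bounded trajectory contains a zero of $f$ or is a cycle.
\end{definition}

\begin{remark}\label{rem:cycle}
A segment of a cycle can touch $S$ before its end only tangentially. Hence a cycle contains only finitely many regular impact points. A cycle of length $q$ with no tangency is the closure of a hybrid periodic orbit with at most $q$ impacts.
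\end{remark}

\section{Properties of Transversals}\label{sec:trans}

A \emph{transversal} is a $C^1$ path $a$ in $\Omega$ with $\det(f(a),a')\neq0$. It is \emph{positive} if this determinant is positive, that is, if $f$ points to its right. A \emph{closed transversal} is a positive transversal embedding $c:\R/\Z\to\Omega$.

If $b(u)=\varphi_{\theta(u)}(a(u))$ with $a$ and $\theta$ of class $C^1$, then Liouville's formula and the identity $D\varphi_t\,f=f\circ\varphi_t$ give
\begin{equation}\label{eq:slide}
\det(f(b),b')=\det(f(a),a')\,\exp\int_0^{\theta(u)}\nabla\cdot f(\varphi_t(a(u)))\,dt .
\end{equation}
So sliding a path along the flow preserves positivity.

\begin{lemma}\label{le:reg}
Let $a$ be a positive transversal on an open interval, and suppose that $s=T(a(u_0))$ is defined.
\begin{enumerate}
\item[(a)] If $s$ is regular, then $T\circ a$ is $C^1$ near $u_0$ and, with $e$ the unit tangent of $G$,
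\begin{equation}\label{eq:der}
(T\circ a)'(u_0)=\frac{\det(f(a(u_0)),a'(u_0))}{\det(f(s),e(s))}\exp\int_0^{\tau(a(u_0))}\nabla\cdot f(\varphi_t(a(u_0)))\,dt>0 .
\end{equation}
\item[(b)] In every case there are $u_n\to u_0$ such that the points $T(a(u_n))$ are regular and tend to $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the derivative formula of \cite[Section 5]{CBC}. It follows from the implicit function theorem and \eqref{eq:slide} with $\theta=\tau\circ a$.

For (b), put $\tau_0=\tau(a(u_0))$. The map $\Psi(t,u)=\varphi_t(a(u))$ sends a small box $Q=\{|t-\tau_0|<\delta,\ |u-u_0|<\varepsilon\}$ diffeomorphically onto a neighborhood of $s$ which meets $S$ only in $G$. Decrease $\varepsilon$ so that $\Psi(t,u)\in\Omega$ for $0\le t\le\tau_0-\delta$. Since $H$ takes negative values in $\Psi(Q)$, there is a nonempty open set of $u$ for which $T(a(u))\in\Psi(Q)$. If such an impact is grazing, then $u$ is a critical value of the coordinate $u$ on the $C^1$ curve $Q\cap\Psi^{-1}(S)$. By Sard's theorem these values have measure zero. Now let $\delta,\varepsilon\to0$.
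\end{proof}

For $y,z\in\Omega$ write $y\prec z$ if a nonconstant, piecewise $C^1$, positive transversal leads from $y$ to $z$. This relation is transitive. It is unchanged when an endpoint is moved along an orbit segment in $\Omega$: apply \eqref{eq:slide} with $\theta$ supported near that end of the path. So for impact points we may define
\[
s\prec s'\iff y\prec y'\ \text{ for some, equivalently all, } y\in\gamma_s,\ y'\in\gamma_{s'} .
\]

\begin{definition}
The arc $G_j$ has \emph{type I} if $s\prec s'$ implies $s<s'$ for all impact points $s,s'\in G_j$. It has \emph{type III} if $s\prec s$ for some impact point $s\in G_j$. Otherwise it has \emph{type II}.
\end{definition}

The next lemma uses a standard construction from foliation theory.

\begin{lemma}\label{le:embed}
\begin{enumerate}
\item[(a)] We have $s\prec s$ if and only if a closed transversal meets $\gamma_s$.
\item[(b)] Let $s_1\prec\dots\prec s_n$, $n\geq1$, where no $s_i$ satisfies $s_i\prec s_i$. Then an embedded positive transversal $a$ meets $\gamma_{s_1},\dots,\gamma_{s_n}$ in this order, each exactly once. Moreover, there are compact parameter intervals $J_1<\dots<J_n$ which $T\circ a$ maps by increasing diffeomorphisms onto intervals $B_i$ of regular points, as close to $s_i$ as we wish.
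\end{enumerate}
\end{lemma}

\begin{proof}
A sufficiently fine polygon inscribed in a positive path is positive. Subdivide it at its self-intersections to obtain a finite directed graph. Overlapping edges have the same direction, since both are positive. A shortest directed path between two distinct vertices is a simple arc, and a shortest directed loop through a vertex is a simple closed curve.

Each corner can be rounded by a small circular arc. Its tangents are positive combinations of the two edge directions, so it is positive. In a flow box one sees that it still crosses the orbit through the corner. This proves the nontrivial direction of (a).

For (b), choose $y_i\in\gamma_{s_i}$ and join $y_i$ to $y_{i+1}$ by a simple positive polygon. These polygons meet only at the common endpoints of consecutive ones, since any other intersection gives a positive loop through some $y_i$. Round the corners of their union and prolong it slightly at both ends. If $n=1$, take any short transversal through $y_1$. A second intersection with $\gamma_{s_i}$ would give $s_i\prec s_i$. The intervals $J_i$ come from Lemma \ref{le:reg}.
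\end{proof}

Three points $s_1,s_2,s_3$ of an arc are \emph{in cyclic order} if $s_1<s_2<s_3$, or $s_2<s_3<s_1$, or $s_3<s_1<s_2$. The following consequence of planarity is what leaves no room between types II and III.

\begin{proposition}\label{pr:cyclic}
If $G_j$ does not have type III and $s_1\prec s_2\prec s_3$ lie on $G_j$, then these points are distinct and in cyclic order.
\end{proposition}

\begin{proof}
They are distinct by transitivity. Let the transversal of Lemma \ref{le:embed}(b) meet $\gamma_{s_i}$ at $y_i$, and let $K\subset G_j$ be the closed interval between $s_1$ and $s_3$. Form an oriented Jordan curve $\Gamma$ by following the transversal from $y_1$ to $y_3$, the flight from $y_3$ to $s_3$, the interval $K$ from $s_3$ to $s_1$, and the flight of $y_1$ backwards.

The winding number jumps by one across each smooth piece of $\Gamma$. So one component of $\R^2\setminus\Gamma$ lies on the left of every piece, and the other on the right. The flight of $y_2$ leaves $\Gamma$ to the right and cannot meet $\Gamma$ again before it ends.

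Suppose that $s_1<s_3$. Then $\Gamma$ traverses $K$ against its orientation, so $\{H<0\}$ is on the left along $K$. A thin collar in $\{H<0\}$ of a compact subarc containing all three points is connected and misses $\Gamma$. It therefore lies in the left component. If $s_2\notin K$, then $s_2$ lies in the left component too, and the flight of $y_2$ cannot reach it. Hence $s_1<s_2<s_3$.

Suppose that $s_3<s_1$. Now $\Omega$ is on the left along $K$. The flight of $y_2$ runs in $\Omega$ and in the right component, so it cannot end in the interior of $K$. Hence $s_2<s_3<s_1$ or $s_3<s_1<s_2$.
\end{proof}

The type can often be found without integrating the flow.

\begin{proposition}\label{pr:test}
\begin{enumerate}
\item[(a)] If $\{s\in G_j:\nabla H\cdot f<0\}$ is connected, then $G_j$ does not have type II.
\item[(b)] Let $\X$ be simply connected and let $S$ have no compact component. Then no arc has type III if one of the following holds in $\Omega$:
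\begin{itemize}
\item $f$ has no zero;
\item $\nabla\cdot(\beta f)\le0$ for some positive $C^1$ function $\beta$;
\item some continuous function $E$ is nonincreasing along orbits and has no local maximum, strict or not.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In type II, Lemma \ref{le:embed}(b) gives regular points $s\prec s'$ with $s'<s$. All points of $[s',s]$ are then regular. For small $\varepsilon$, the arc $\varphi_{-\varepsilon}([s',s])$ is a positive transversal from $\gamma_{s'}$ to $\gamma_s$. Thus $s\prec s'\prec s$, a contradiction.

(b) In type III a closed transversal meets some $\gamma_s$. It bounds a closed disc $D\subset\X$. A component of $S$ meeting $D$ would lie in $D$ and be compact, so $D\subset\Omega$. An orbit from $\partial D$ reaches $S$, so $f$ points outward along $\partial D$. Then $D$ contains a zero of $f$, and $\int_D\nabla\cdot(\beta f)>0$. Finally, if $E|_D$ is maximal at $z$, it is also maximal at the interior point $\varphi_{-1}(z)$.
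\end{proof}

\section{Poincar\'e-Bendixson trichotomy for one guard arc}\label{sec:one}

\subsection{Preliminary result for cyclically monotone maps}

An injective map between subsets of arcs is \emph{cyclically increasing} if it preserves the cyclic order of triples, and \emph{cyclically decreasing} if it reverses it. In either case it is \emph{cyclically monotone}. This class is closed under composition.

The next lemma is Poincar\'e's rotation theory without continuity; compare \cite{keener}, \cite{rhodes}. We include the proof because our domain is an arbitrary set.

\begin{lemma}\label{le:rot}
Let $D\subset(0,1)$ and $g:D\to D$. Suppose that $s_n=g^n(s_0)$ stays in a compact subset of $(0,1)$.
\begin{enumerate}
\item[(a)] If $g$ is monotone or cyclically decreasing, then $(s_{2n})$ and $(s_{2n+1})$ converge.
\item[(b)] If $g$ is cyclically increasing, then either there is $q\geq1$ such that $(s_{nq+r})_n$ converges for every $r$, or the $s_n$ have the cyclic order of an orbit of an irrational rotation.
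\end{enumerate}
\end{lemma}

\begin{proof}
If $g$ is monotone, both sequences in (a) are monotone. In the other cases, regard $(0,1)$ as a subset of $\R/\Z$. Then $g$ has a strictly monotone lift $\tilde g$ to $D+\Z$ with $\tilde g(x+1)=\tilde g(x)\pm1$. Put $x_n=\tilde g^n(s_0)$.

If $\tilde g$ decreases, then $(x_{2n})$ and $(x_{2n+1})$ are monotone in opposite senses. Their difference is bounded, because $\tilde g^2$ increases and commutes with integer translations. So both converge.

If $\tilde g$ increases, the displacements $\tilde g^n(x)-x$ of any two points differ by at most $1$. Thus $n\mapsto x_n-x_0$ is additive up to an error of $1$, and there is $\rho$ with $|x_n-x_0-n\rho|\le1$ for all $n$. If $\rho=p/q$, then $x_{nq+r}-np$ is bounded and monotone in $n$. If $\rho$ is irrational, then for all integers $p$ and $q\ge1$ the sign of $x_{n+q}-x_n-p$ is independent of $n$, and so equals the sign of $q\rho-p$.
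\end{proof}

\subsection{Existence of limiting cycles}

Since $P$ and $\tau$ may be discontinuous, convergence of the impacts does not immediately give convergence of the trajectory.

\begin{lemma}\label{le:limit}
Suppose that no arc has type III. Consider a bounded trajectory whose limit set contains no zero of $f$. If it has finitely many impacts, then $\omega_H$ is a cycle of length $0$. If its impacts $s_n$ satisfy $s_{nq+r}\to p_r$ for each $r$, then $\omega_H$ is a cycle of length $q$.
\end{lemma}

\begin{proof}
The first assertion is Theorem \ref{th:classical}. For the second, fix $r$ and put
\[
y_n=\Delta(s_{nq+r}),\qquad y=\Delta(p_r),\qquad \tau^*=\limsup\tau(y_n).
\]
By continuous dependence and boundedness, $\varphi_t(y)$ exists and belongs to $\omega_H$ for $0\le t<\tau^*$.

Let $\Sigma$ be an open segment transverse to $f$, with $\Sigma\cap\Omega$ connected. We claim that $\varphi_t(y)\in\Sigma$ for at most one $t\in[0,\tau^*)$. Otherwise, for some large $n$, the arc $\gamma_s$ with $s=T(y_n)$ meets $\Sigma\cap\Omega$ twice. This gives $s\prec s$.

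If $\tau^*=\infty$, the orbit of $y$ has a limit point $z\in\omega_H$, and $f(z)\ne0$. Take for $\Sigma$ a short segment through $z$ normal to $f(z)$. If $z\in\Omega$, then $\Sigma\subset\Omega$. If $z\in S$, then $f(z)$ is tangent to $S$, because the orbit of $z$ lies in $\{H\ge0\}$. So $\Sigma\cap\Omega$ is connected in both cases. The orbit of $y$ crosses $\Sigma$ infinitely often, against the claim. Hence $\tau^*<\infty$.

Every accumulation point $t$ of $\tau(y_n)$ satisfies $\varphi_t(y)=p_{r+1}$, and in particular $t>0$. If $t<\tau^*$, then $\varphi_{\tau^*-t}(y)=y$, which contradicts the claim for a segment through $y$. So $\tau(y_n)\to\tau^*$, and the flights of $y_n$ converge to an orbit segment from $\Delta(p_r)$ to $p_{r+1}$. The limit set is the union of these $q$ segments.
\end{proof}

\subsection{Existence of resets with a prescribed Poincar\'e map}

\begin{proposition}\label{pr:real}
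Let $L$ be a union of disjoint compact intervals $L_1<\dots<L_N$ in $(0,1)$, and let $g:L\to(0,1)$ be $C^1$ with $g'>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $G_j$ has type III;
\item[(b)] $G_j$ has type II, $N=2$ and $g(L_2)<g(L_1)$.
\end{enumerate}
Then there are a transverse reset and an increasing $C^1$ embedding $v:[0,1]\to G_j$ such that $P\circ v=v\circ g$ on $L$, and all points of $v(g(L))$ are regular.
\end{proposition}

\begin{proof}
(a) Lemmas \ref{le:embed}(a) and \ref{le:reg} give a closed transversal $c$ and a compact interval $J\subset\R$ of length less than $1$, which $T\circ c$ maps diffeomorphically onto an interval $B\subset G_j$ of regular points. For small $\varepsilon$, the map $(t,u)\mapsto\varphi_t(c(u))$ embeds $[-\varepsilon,\varepsilon]\times\R/\Z$ in $\Omega$. Take an increasing diffeomorphism $\eta:\R\to(0,\varepsilon)$. The spiral
\[
a(u)=\varphi_{\eta(u)}(c(u)),\qquad u\in\R,
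\]
is an injective positive transversal, and $T\circ a=T\circ c$ has period $1$. Let $v:[0,1]\to B$ be an increasing diffeomorphism, and set
\[
w=i+(T\circ c|_J)^{-1}\circ v\circ g\quad\text{on }L_i .
\]
The intervals $w(L_i)\subset i+J$ are in increasing order. So $w$ extends to a $C^1$ function on $[0,1]$ with $w'>0$.

(b) There are impact points $s\prec s'$ with $s'<s$. Lemma \ref{le:embed}(b) gives an embedded transversal $a$ and intervals $J_1<J_2$ with $B_2<B_1$. Choose an increasing $C^1$ embedding $w$ of $[0,1]$ into the interior of the domain of $a$, with $w(L_i)=J_i$. Define $v=T\circ a\circ w\circ g^{-1}$ on $g(L)$. It has positive derivative and maps $g(L_2)<g(L_1)$ onto $B_2<B_1$. So it extends to an increasing $C^1$ embedding of $[0,1]$ in $G_j$.

In both cases $T\circ a\circ w=v\circ g$ on $L$. Extend $w\circ v^{-1}$ to an embedding of $G_j$ into a slightly larger parameter interval, and embed the other arcs in disjoint unused parameter intervals. The composition of this map with $a$ is the required reset.
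\end{proof}

\subsection{The trichotomy}

We say that a pattern \emph{occurs} if it is the pattern of a periodic orbit for some transverse reset.

\begin{theorem}\label{th:tri}
Assume (G.1)--(G.4) with $k=1$.
\begin{enumerate}
\item[(I)] In type I, the patterns that occur are exactly those with one or two impacts. Every transverse reset has the Poincar\'e-Bendixson property, with cycles of length at most two.
\item[(II)] In type II, the patterns that occur are exactly the rotations. For every transverse reset, a bounded trajectory with no zero of $f$ in $\omega_H$ either has a cycle as its limit set, or has its impacts in the cyclic order of an irrational rotation.
\item[(III)] In type III, every cyclic permutation occurs.
\end{enumerate}
Each pattern that occurs is realized by an attracting periodic orbit with regular impacts. In types II and III, some transverse reset fails the Poincar\'e-Bendixson property.
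\end{theorem}

\begin{proof}
\emph{Restrictions.} A transverse reset is itself a transversal. Let $s<s'$ lie in the domain of $P$. Then $P(s)\prec P(s')$ if $\Delta$ is positive, and $P(s')\prec P(s)$ otherwise.

In type I it follows that $P$ is strictly monotone. Its periods are at most two, and Lemmas \ref{le:rot} and \ref{le:limit} describe the limit sets.

In type II, Proposition \ref{pr:cyclic} shows that $P$ is cyclically monotone, and the same lemmas give the stated alternative. If $P$ is cyclically decreasing, its periods are at most two by Lemma \ref{le:rot}(a), and such patterns are rotations. If $P$ is cyclically increasing, it preserves the cyclic order of each periodic orbit, so it acts there as a rotation.

\emph{Realization of patterns.} By (G.4), there is a short transversal $a$ such that $T\circ a$ is a diffeomorphism onto a compact interval $B$ of regular points. Given a $C^1$ embedding $g$ of $B$ into its interior, extend $a\circ(T\circ a)^{-1}\circ g$ to a transverse reset. Then $P=g$ on $B$. This gives attracting orbits with one or two impacts in every type.

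Now let $\pi$ be a cyclic permutation of $n\ge3$ points, and put $x_i=i/(n+1)$. We apply Proposition \ref{pr:real} to a map with $g(x_i)=x_{\pi(i)}$ and $g'(x_i)=1/2$. In type III, take for $L_i$ a small interval about $x_i$. In type II, let $\pi(i)\equiv i+p$ with $0<p<n$, and take for $L_1$ and $L_2$ slight enlargements of $[x_1,x_{n-p}]$ and $[x_{n-p+1},x_n]$. Then $g$ can be chosen with $g'>0$ and $g(L_2)<g(L_1)$. In both cases the resulting orbit has pattern $\pi$ and multiplier $2^{-n}$.

\emph{Failure of the property.} Let $g$ be the circle diffeomorphism of Theorem \ref{th:denjoy}, with minimal Cantor set $K$. Cut the circle at a point $0\notin K$. The point $g^{-1}(0)\notin K$ divides $K\subset(0,1)$ into two parts. Both are nonempty, since otherwise $g$ would increase on $K$ and fix $\min K$. Their convex hulls $L_1<L_2$ satisfy $g(L_2)<g(L_1)$.

In either type, Proposition \ref{pr:real} now gives a trajectory whose impacts are dense in $v(K)$. The flights from $\Delta(v(K))$ end at regular points, so their union is a compact subset of $\Omega\cup G$ with no zero of $f$. The limit set lies in this union and contains infinitely many regular impact points. By Remark \ref{rem:cycle}, it is not a cycle.
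\end{proof}

The pattern $1\to3\to2\to4\to1$, familiar from the second step of a period-doubling cascade, is not a rotation. So if one transverse reset produces it, every pattern is produced by some transverse reset.

\begin{remark}
The proof of the restrictions does not use injectivity of $\Delta$. The reset built from Denjoy's example is only claimed to be $C^1$.
\end{remark}

Types III and I appear in Sections \ref{sec:stable} and \ref{sec:wheel}. Type II already appears for a linear flow, through the saddle mechanism familiar from Cherry flows \cite{cherry}.

\begin{example}\label{ex:saddle}
On $\R^2$ let $f=(x,-y)$, $H=y-x^2+1$ and $G=S$. The parabola $G$ is ordered by increasing $x$. The horizontal segment from $(\frac12,-\frac12)$ to $(-\frac12,-\frac12)$ is a positive transversal. The orbits of its endpoints reach $G$ and preserve the sign of $x$. So there are $s\prec s'$ with $s'<s$. Since $\nabla\cdot f=0$, Proposition \ref{pr:test}(b) excludes type III. The type is therefore II.
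\end{example}

\section{Stability of Aperiodic Motion}\label{sec:stable}

The aperiodic trajectories constructed so far might be exceptional. When all the orbits from a closed transversal reach the guard in a uniform way, formula \eqref{eq:der} gives a stronger conclusion.

\begin{theorem}\label{th:stable}
Let $k=1$, and let $\nabla H\cdot f$ have finitely many zeros on $G$. Suppose that every point of some closed transversal $c$ has a flight, and that these flights have bounded durations and lie in a compact subset of $\Omega\cup G$. Then there are a compact interval $U\subset G$ and a transverse reset $\Delta_0$ such that, for every reset $\Delta$ sufficiently $C^1$-close to $\Delta_0$ on $U$:
\begin{enumerate}
\item[(a)] all trajectories starting in $\Delta(U)$ are bounded and stay in one compact set with no zero of $f$;
\item[(b)] only countably many of them have a cycle as limit set.
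\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=\{\varphi_t(c(u)):|t|\le\varepsilon\}\subset\Omega$ be an embedded collar, and let $F$ be the closure of the union of the flights from $A$. It is a compact subset of $\Omega\cup G$. It contains no zero of $f$, because the durations are bounded and $A$ contains none. Choose $U$ with $F\cap G$ in its interior. If $\Delta(U)\subset A$, then $P(U)\subset U$ and (a) holds.

The denominator in \eqref{eq:der} is at most $\max_F|f|$, and the exponential is bounded below. So there is $\kappa>0$, independent of $\Delta$, such that
\[
|P'(s)|\ge\kappa\,|\det(f(\Delta(s)),\Delta'(s))|
\]
whenever $\Delta(s)\in A$ and $P(s)$ is regular. Put $\Delta_0(s)=\varphi_{\eta(s)}(c(Ms))$, where $\eta:G\to(0,\varepsilon/2)$ is a diffeomorphism. By \eqref{eq:slide}, the right side exceeds $2$ on $U$ when $M$ is large. This remains true for $\Delta$ near $\Delta_0$.

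Only finitely many $s\in U$ have $P(s)$ grazing. Indeed, there are finitely many grazing points, the flights have bounded durations and stay in $F$, and $(t,s)\mapsto\varphi_t(\Delta(s))$ is locally injective. So, off a finite set, $U$ consists of intervals on which $P$ is $C^1$ with $|P'|>2$. Every iterate of $P$ is then finite-to-one and has finitely many fixed points. Hence only countably many points of $U$ are eventually periodic.

Suppose that a trajectory with impacts $s_n\in U$ has a cycle as limit set. This cycle meets $G$ in a finite set, so $(s_n)$ has a finite set $Z$ of accumulation points, and $d_n=\operatorname{dist}(s_n,Z)\to0$. If a subsequence tends to $z\in Z$ strictly from one side, the corresponding one-sided limit of $P$ belongs to $Z$. For large $n$ with $d_n>0$, only such sides occur, and this one-sided limit is the point of $Z$ nearest to $s_{n+1}$. Thus $d_{n+1}\ge2d_n$. This forces $d_n=0$ for all large $n$, so the sequence is eventually periodic, and (b) follows.
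\end{proof}

\subsection{Example: Van der Pol with a spiral reset}

Take the vector field and the line used in \cite[Section 5.1]{CBC},
\[
\dot x=y,\qquad \dot y=\mu(1-x^2)y-x,\qquad G=S=\{x=1\},
\]
with $\mu>0$, and let $\Omega=\{x<1\}$. The origin is a hyperbolic source, so a suitable small ellipse about it is a closed transversal. All orbits from this ellipse tend to the limit cycle (Theorem \ref{th:vdp}).

The limit cycle cannot lie in $|x|\le1$, since the divergence is positive inside that strip. By symmetry it enters $\{x>1\}$. So the type is III, and compactness of the ellipse gives the hypotheses of Theorem \ref{th:stable}.

For the reset $\Delta_0$, the set $F\cup U$ is a compact trapping region without equilibria, and it meets $S$ in the interval $U$. The only hypothesis of the theorem in \cite{CBC} that fails is transversality to the guard, and it fails only at $(1,0)$. Yet the conclusion fails for all but countably many points of $\Delta_0(U)$.

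\section{Poincar\'e-Bendixson theorem for several guard arcs}\label{sec:many}

With several arcs, the sequence of arcs visited can also carry complexity. We measure both sources of complexity by one number.

\begin{definition}
The \emph{capacity} $m$ of a guarded flow is the supremum of the lengths $n\ge1$ of chains of impact points $s_1\prec\dots\prec s_n$ in which no two different points lie on the same arc.
\end{definition}

If some arc has type III, then constant chains give $m=\infty$. Otherwise the points of a chain are distinct, $1\le m\le k$, and $m$ is the largest number of arcs reached by the flights from one transversal.

Two orbit segments $(s,P(s),\dots,P^n(s))$ are \emph{$\varepsilon$-separated} if, at some step, they lie on different arcs or are more than $\varepsilon$ apart. For a finite union $U\subset G$ of compact intervals, let $N(U,n,\varepsilon)$ be the largest number of pairwise $\varepsilon$-separated segments contained in $U$. The \emph{entropy per impact} is
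\[
h(\Delta)=\sup_{U,\,\varepsilon>0}\ \limsup_{n\to\infty}\frac1n\log\max\{1,N(U,n,\varepsilon)\}.
\]
Grazing orbits are included in the count. A reset \emph{has at most $\ell$ laps} if $\det(f\circ\Delta,\Delta')$ has at most $\ell-1$ zeros on each arc. Thus $\ell=1$ means transverse.

\begin{theorem}\label{th:entropy}
Assume (G.1)--(G.4). For every $\ell\ge1$,
\[
\sup\{h(\Delta):\Delta\text{ is a reset with at most }\ell\text{ laps}\}=\log(\ell m).
\]
The supremum is attained when $m$ is finite.
\end{theorem}

\begin{proof}
If $m=\infty$, apply Proposition \ref{pr:real}(a) with $g(L_i)\supset L$ for every $i$. Every itinerary through the $N$ intervals $v(L_i)$ is then realized. So $h(\Delta)\ge\log N$, and $N$ is arbitrary. From now on $m<\infty$.

\emph{Upper bound.} We count itineraries, in the spirit of \cite{MS}. Partition $G$ into the zeros of $\det(f\circ\Delta,\Delta')$ and the complementary intervals, which we call laps. The reset of a lap is a transversal. So $P$ maps a lap into at most $m$ arcs, and its image meets at most $\ell m$ laps. Once an itinerary reaches a zero, the rest of it is determined. Hence there are at most $(n+2)(k\ell)^2(\ell m)^n$ itineraries of length $n+1$.

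Let $s^1<\dots<s^M$ start pairwise $\varepsilon$-separated segments in $U$ with the same itinerary. Let $\lambda$ bound the diameter of each $U\cap G_j$. By Proposition \ref{pr:cyclic}, each $P^r$ with $r\le n$ is cyclically monotone on these points. Its values therefore form at most two monotone runs with nonoverlapping ranges, and
\[
\sum_{i=1}^{M-1}|P^r(s^{i+1})-P^r(s^i)|\le2\lambda .
\]
Summing over $r$ gives $(M-1)\varepsilon\le2(n+1)\lambda$. So $N(U,n,\varepsilon)$ is at most $(\ell m)^n$ times a polynomial in $n$.

\emph{Lower bound.} Apply Lemma \ref{le:embed}(b) to a chain of length $m$, and number the arcs so that $B_i\subset G_i$ for $i\le m$. Take the domain $J$ of $a$ compact, with all the $J_i$ in its interior. Choose $\varepsilon$ so that $(t,u)\mapsto\varphi_t(a(u))$ embeds $[0,\varepsilon]\times J$ in $\Omega$.

For $i\le m$, choose a $C^1$ function $w_i:G_i\to J$ with exactly $\ell-1$ critical points, such that $\ell$ disjoint compact subintervals of $B_i$ are each mapped diffeomorphically onto the convex hull of $J_1\cup\dots\cup J_m$. For $i>m$, choose any $w_i:G_i\to J$ with $w_i'>0$. Let $\eta_i:G_i\to(0,\varepsilon)$ be $C^1$, with positive derivatives and pairwise disjoint ranges. Then
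\[
\Delta(s)=\varphi_{\eta_i(s)}\big(a(w_i(s))\big),\qquad s\in G_i,
\]
is an injective immersion. By \eqref{eq:slide} it has at most $\ell$ laps, and $P=T\circ a\circ w_i$ on $G_i$.

For all $i,j\le m$, the interval $B_i$ contains $\ell$ compact intervals which $P$ maps diffeomorphically onto $B_j$. These $\ell m^2$ intervals are pairwise disjoint, and the image of each contains $\ell m$ of them. At least $(\ell m)^n$ itineraries of length $n+1$ through them are realized. Hence $h(\Delta)\ge\log(\ell m)$.
\end{proof}

For a constant vector field crossing a straight guard, $m=1$. So the logistic reset of \cite[Example 4.2]{CBC}, with entropy $\log2$, has the largest entropy that one tangency permits.

We can now answer the question of the title for any number of arcs.

\begin{theorem}\label{th:iff}
Assume (G.1)--(G.4). The following are equivalent.
\begin{enumerate}
\item[(a)] Every transverse reset has the Poincar\'e-Bendixson property.
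\item[(b)] The number of impacts of a periodic orbit is bounded, uniformly over all transverse resets.
\item[(c)] Whenever $s\prec s'$, the two points lie on the same arc and $s<s'$.
\end{enumerate}
When they hold, the cycles in (a) have length at most $2k$, and $2k$ is a bound in (b).
\end{theorem}

\begin{proof}
Assume (c). No arc has type III. For a transverse reset, $P$ maps its domain in each arc monotonically into a single arc. So along an infinite orbit the arcs eventually repeat with some period $r\le k$, and $P^r$ is monotone on each of the repeating arcs. By Lemma \ref{le:rot}(a), the impacts converge along each residue class modulo $2r$. This gives (b), and Lemma \ref{le:limit} gives (a).

Suppose that (c) fails. If some arc has type II or III, apply to that arc the constructions in the proof of Theorem \ref{th:tri}. They show that (a) and (b) fail.

Otherwise $2\le m\le k$. Use the reset from the lower bound in Theorem \ref{th:entropy}, with $\ell=1$. Every sequence in $\{1,\dots,m\}$ is the itinerary through the $B_i$ of an orbit which stays in the $m^2$ compact intervals constructed there. By the intermediate value theorem, periodic sequences are realized by periodic orbits. So (b) fails.

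Now take a sequence containing every finite word. The corresponding trajectory lies in a compact union of flights with regular ends, so it is bounded and its limit set has no zero of $f$. Its impacts accumulate on points with every possible itinerary. The limit set thus contains infinitely many regular impact points, and (a) fails by Remark \ref{rem:cycle}.
\end{proof}

\section{Application to passive walking: the rimless wheel}\label{sec:wheel}

Consider a mechanical system with one degree of freedom on $\X=\R^2$,
\begin{equation}\label{eq:mech}
\dot x_1=x_2,\qquad \dot x_2=-V'(x_1)+R(x_1,x_2),\qquad x_2R(x_1,x_2)\le0,
\end{equation}
where $V$ is $C^2$ and $R$ is $C^1$. The inequality says that no energy is supplied between impacts.

\begin{corollary}\label{co:mech}
For \eqref{eq:mech} with $H=x_1-q_0$, every open arc $G\subset S$ which meets $\{x_2<0\}$ has type I. Hence every transverse reset has the Poincar\'e-Bendixson property, and no periodic orbit of such a reset has more than two impacts.
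\end{corollary}

\begin{proof}
The regular points form the connected set $G\cap\{x_2<0\}$. The energy $x_2^2/2+V(x_1)$ is nonincreasing along orbits, and it has no local maximum because it is strictly convex in $x_2$. Proposition \ref{pr:test} excludes types II and III, and Theorem \ref{th:tri} applies.
\end{proof}

The rimless wheel of \cite[Section 7]{CBC} has $V=\zeta\cos x_1$ with $\zeta>0$, $R=0$ and $q_0=-\delta-\alpha\in(-\pi,0)$. Its impact law $\Delta(x)=(\delta-\alpha,\,x_2\cos2\delta)$, with $0<\delta<\pi/4$, is transverse on $G=S\cap\{x_2<0\}$. By Corollary \ref{co:mech}, the bound of two steps per gait survives any friction term and any other transverse impact law, including one that injects energy. No trapping region free of equilibria has to be found.

Both features of the guard matter: it is a single arc, and it depends only on position. The flow of Example \ref{ex:saddle} is the linearized inverted pendulum in its eigencoordinates. Its guard depends on velocity, and it admits attracting gaits with any number of steps.

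If instead the wheel has two guards, $x_1=q_0$ and $x_1=q_1\in(0,\pi)$, with $\Omega$ the strip between them, then both arcs still have type I by Proposition \ref{pr:test}. But a short transversal across the stable manifold of the upright position sends flights to both guards. So $m=2$, and the largest entropy per impact over all transverse resets is exactly $\log2$.

\appendix
\section{Classical results on planar flows and circle maps}\label{app}

\begin{theorem}[Poincar\'e-Bendixson; {\cite[Section 3.7]{perko}}]\label{th:classical}
Let a forward orbit of a $C^1$ vector field on an open set $\X\subset\R^2$ stay in a compact subset of $\X$. If its limit set has no equilibrium, then it is a periodic orbit.
\end{theorem}

\begin{theorem}[Denjoy \cite{denjoy}]\label{th:denjoy}
There is an orientation-preserving $C^1$ diffeomorphism $g$ of the circle, without periodic points, which has a Cantor set $K=g(K)$ in which every forward orbit is dense.
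\end{theorem}

\begin{theorem}[Li\'enard; see {\cite[Section 3.8]{perko}}]\label{th:vdp}
For $\mu>0$ the Van der Pol equation has exactly one periodic orbit. It is symmetric about the origin and attracts every nonzero solution.
\end{theorem}

\end{document}
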